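# An elementary proof of the corrected capacity bounds for dense associative memory networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bao, Zhang and Mao stated a lower and an upper bound on the number of random messages that a dense associative memory (DAM) network can retrieve in one step from a noisy probe. Their derivation treats the crosstalk as exactly Gaussian. We give a short and complete proof for a fixed degree $n\ge2$, a fixed noise level $\delta<1/2$ and a large network size $N$. Both bounds follow from one application of Taylor's formula, and no limit theorem is quoted. The published statement mixes two error probabilities and needs a correction. We prove the lower bound, with its stated constants, when the tolerance $\varepsilon$ bounds the error probability of one neuron and $N^{-A}\le\varepsilon<1/\sqrt{2\pi e^2}$, for any constant $A$. It is false in this range if $\varepsilon$ bounds the error probability of the whole message. We prove the upper bound for the whole message and every constant tolerance below 1. With $\varepsilon=1/N$, both bounds hold under the original definition of capacity, which asks the whole-message error to vanish.

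*Keywords:* Hopfield network; DAM networks; Capacity; Noise recovery; Lindeberg replacement

## 1. Introduction

A Hopfield network [1] uses $N$ binary neurons to store messages $\xi^1,\dots,\xi^M\in\{\pm1\}^N$. It does so through the energy

$$H(\sigma)=-\sum_{\mu=1}^M\Big(\sum_{j=1}^N\xi_j^\mu\sigma_j\Big)^n \tag{1}$$

with $n=2$. Given a corrupted message, called a probe, each neuron moves to the state of lower energy. The capacity is the largest $M$ for which this reliably restores the message. Krotov and Hopfield [2] found that a degree $n>2$ raises the capacity greatly, and they named the resulting model dense associative memory (DAM).

In 2022, Bao, Zhang and Mao [3] considered probes whose components are flipped independently with probability $\delta$. Put

$$\Lambda=\frac{(1-2\delta)^{2(n-1)}N^{n-1}}{(2n-3)!!},\qquad L=-\ln(2\pi\varepsilon^2),\qquad \varepsilon_0=\frac1{\sqrt{2\pi e^2}}.$$

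Their main theorem asserts that, for large $N$, the one-step capacity $C_\delta$ satisfies

$$C_{\rm low}:=\frac{\Lambda}{L}\;<\;C_\delta\;<\;\frac{\Lambda}{2}=:C_{\rm up}, \tag{2}$$

where the lower bound requires $\varepsilon<\varepsilon_0$, that is, $L>2$.

The argument in [3] leaves three gaps. First, it uses the central limit theorem as an exact formula, even for tails of size $\varepsilon=1/N$. Second, it obtains $C_{\rm up}$ from the range in which a tail estimate is applied, and does not show that retrieval fails above $C_{\rm up}$. Third, it defines the error probability for the whole message but computes it for one neuron. The last gap affects the statement itself: under neither meaning does (2) hold for all constant $\varepsilon<\varepsilon_0$.

In this paper, we prove (2) with its constants unchanged, for fixed $n$ and $\delta$. The lower bound is proved for the one-neuron error and $N^{-A}\le\varepsilon<\varepsilon_0$, and the upper bound for the whole-message error. For $\varepsilon=1/N$, the value used in the experiments of [3], both bounds hold under the definition given there.

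The proof rests on one idea. We add a little heavy-tailed noise to the local field. The derivatives of its density are bounded by a multiple of the density itself. Replacing one crosstalk term by a Gaussian, as in Lindeberg's method [4], then changes every probability by a *factor* close to 1. This handles both bounds, constant and vanishing tolerances, and even and odd $n$ at once. It needs no truncation, moment generating function or central limit theorem.

Section 3 contains the whole proof. Section 4 shows that the correction is necessary, with the proof given in the Appendix.

## 2. Dense associative memory and notions of capacity

### 2.1. DAM networks

The update $T_i(\sigma)$ of neuron $i$ is the sign of the energy (1) with $\sigma_i=-1$ minus the energy with $\sigma_i=+1$. Define

$$g(x)=\frac{(x+1)^n-(x-1)^n}{2n},\qquad S_i^\mu=\sum_{j\ne i}\xi_j^\mu\sigma_j .$$

Since $(x+\xi)^n-(x-\xi)^n=2n\,\xi\, g(x)$ for $\xi=\pm1$, the rule is

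$$T_i(\sigma)=\operatorname{sign}\Big(\sum_{\mu=1}^M\xi_i^\mu\, g(S_i^\mu)\Big). \tag{3}$$

The proof of the bounds uses only that $g$ is a monic polynomial of degree $n-1$. We set $\operatorname{sign}(0)=1$, although this choice plays no role.

### 2.2. Definitions of capacity

The messages are independent and uniform on $\{\pm1\}^N$. By symmetry, we take $\xi^1$ as the target. The probe $\sigma$ is obtained by flipping each component of $\xi^1$ independently with probability $\delta$. There are two error probabilities,

$$P_{\rm bit}(M)=P\big(T_1(\sigma)\ne\xi_1^1\big),\qquad P_{\rm word}(M)=P\big(\exists i:\ T_i(\sigma)\ne\xi_i^1\big),$$

and $P_{\rm bit}\le P_{\rm word}\le NP_{\rm bit}$. Let $C_\delta^{\rm bit}(\varepsilon)$ and $C_\delta^{\rm word}(\varepsilon)$ be the largest $M$ for which the respective probability is less than $\varepsilon$.

The definition in [3, Section 2.2] asks that $P_{\rm word}$ fall below every positive tolerance for large $N$, which means $P_{\rm word}\to0$. The quantity computed and compared with $\varepsilon$ in [3, Eqs. (19), (23)] is $P_{\rm bit}$. We treat both.

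Throughout, $n\ge2$, $0\le\delta<1/2$ and $A\ge1$ are fixed, $M\ge2$, and $N\to\infty$. All $O(\cdot)$ and $o(\cdot)$ terms are uniform in $M$ and in the stated range of $\varepsilon$.

We write $\varphi$ for the standard normal density and $Q(x)=\int_x^\infty\varphi$. Two textbook inequalities are used. The first [5] is

$$\frac{x\,\varphi(x)}{1+x^2}\le Q(x)\le\frac{\varphi(x)}{x}\qquad(x>0). \tag{4}$$

The second is Hoeffding's inequality [6]: a sum $S$ of at most $N$ independent $\pm1$ variables satisfies $P(|S-ES|\ge u)\le2e^{-u^2/(2N)}$ for $u>0$.

## 3. Capacity theorem and proof

**Theorem 1.** *Fix $n\ge2$, $0\le\delta<1/2$ and $A\ge1$, and let $N\to\infty$.*

*(i) If $N^{-A}\le\varepsilon<\varepsilon_0$ and $M\le C_{\rm low}+1$, then $P_{\rm bit}(M)\le(1+o(1))\,\varepsilon/\sqrt L$.*

*(ii) If $M\ge C_{\rm up}$, then $P_{\rm bit}(M)\ge Q(\sqrt2)-o(1)$ and $P_{\rm word}(M)\to1$.*

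*Hence the bounds (2) hold for large $N$ as follows.*

- *$C_{\rm low}<C_\delta^{\rm bit}(\varepsilon)$ whenever $N^{-A}\le\varepsilon<\varepsilon_0$.*
- *$C_\delta^{\rm word}(\varepsilon)<C_{\rm up}$ for every constant $\varepsilon<1$, and $C_\delta^{\rm bit}(\varepsilon)<C_{\rm up}$ for every constant $\varepsilon<Q(\sqrt2)$.*
- *If $N^{-A}\le\varepsilon\le1/N$, both bounds hold under the definition of [3]: $P_{\rm word}\to0$ for $M\le C_{\rm low}+1$, and $P_{\rm word}\to1$ for $M\ge C_{\rm up}$.*

The theorem follows from one estimate. Put $m=M-1$ and $t=\sqrt{\Lambda/m}$. Let $p_k$ be the probability that neurons $1,\dots,k$ are all wrong after the update, so that $p_1=P_{\rm bit}$.

**Lemma 1.** *For $k\in\{1,2\}$ and every constant $A\ge1$,*

$$p_k=(1+o(1))\,Q(t)^k+O(N^{-A}).$$

The case $k=2$ is needed in Theorem 1 only to show that $P_{\rm word}\to1$.

### 3.1. Proof of Lemma 1

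**Step 1: signal and crosstalk.** Let $\kappa=(2n-3)!!\,N^{n-1}$, and define vectors in $\mathbb R^k$ by

$$W_i^\mu=\frac{\xi_i^1\xi_i^\mu\,g(S_i^\mu)}{\sqrt\kappa}\quad(i\le k),\qquad K=W^1+\dots+W^M .$$

By (3), neuron $i$ is wrong if $K_i<0$ and right if $K_i>0$.

Hoeffding's inequality gives $S_i^1=(1-2\delta)N+O(N^{3/4})$, except with probability $2e^{-\sqrt N/2}$. Outside this event,

$$W_i^1=\sqrt\Lambda\,\big(1+O(N^{-1/4})\big). \tag{5}$$

Now condition on $\xi^1$ and $\sigma$. Then $W^1$ is constant and $W^2,\dots,W^M$ are independent. They are centered, because $\xi_i^\mu$ is independent of $S_i^\mu$.

For $\mu\ge2$, the variable $R=\sum_{j>k}\xi_j^\mu\sigma_j$ is a sum of $N-k$ independent fair signs. Counting pairings of indices gives $ER^{2l}=(2l-1)!!\,N^l+O(N^{l-1})$ for each fixed $l\ge1$. Since $|S_i^\mu-R|\le1$, we have $g(S_i^\mu)=R^{n-1}+O((1+|R|)^{n-2})$. Therefore $W_i^\mu$ differs from $\xi_i^1\xi_i^\mu R^{n-1}/\sqrt\kappa$ by $O(N^{-1/2})$ in every fixed $L^p$ norm. The signs $\xi_1^\mu,\dots,\xi_k^\mu$ are independent of each other and of $R$. Thus, uniformly in $\xi^1$ and $\sigma$,

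$$EW^\mu=0,\qquad \operatorname{Cov}W^\mu=I+O(N^{-1/2}),\qquad E|W^\mu|^p=O(1)\ \text{ for each fixed }p. \tag{6}$$

**Step 2: replacement.** Let $G$ be a standard Gaussian vector in $\mathbb R^k$, and let $D$ have the density

$$\psi(x)=c\,(1+|x|^2)^{-q},\qquad q=8A+1 .$$

Take $G$ and $D$ independent of each other and of everything else.

A partial derivative of $\psi$ of order $j$ equals $\psi(x)(1+|x|^2)^{-j}$ times a polynomial of degree at most $j$, so it is $O(\psi(x))$. The triangle inequality gives $1+|x|^2\le(1+|x-y|^2)(1+|y|)^2$, so $\psi(x-y)\le(1+|y|)^{2q}\psi(x)$. Taylor's formula therefore yields, for all $x$ and $y$,

$$\psi(x-y)=\psi(x)-y\cdot\nabla\psi(x)+\tfrac12\,y^{\mathsf T}\nabla^2\psi(x)\,y+O\big(|y|^3(1+|y|)^{2q}\big)\,\psi(x).$$

Set $h=N^{-1/8}(\sqrt\Lambda+\sqrt m)$. Then $m\le N^{1/4}h^2$, and $1/h=O(N^{-3/8})$ because $1/\Lambda=O(1/N)$. Let $X$ be either $G$ or some $W^\mu$ with $\mu\ge2$. Substituting $y=X/h$ and using (6), we obtain

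$$E\,\psi(x-X/h)=\psi(x)+\frac{\Delta\psi(x)}{2h^2}+O(\gamma)\,\psi(x),\qquad \gamma=\frac{N^{-1/2}+h^{-1}}{h^2}. \tag{7}$$

The left side is the density of $D+X/h$. The first two terms on the right do not depend on $X$, and their sum is at least $\psi(x)/2$ for large $N$. Hence the densities of $hD+W^\mu$ and $hD+G$ agree everywhere up to a factor $e^{O(\gamma)}$.

Adding an independent vector to both preserves this relation. We may therefore replace $W^2,\dots,W^M$ by independent copies of $G$, one at a time. The total factor is $e^{O(m\gamma)}$, and $m\gamma\le N^{1/4}(N^{-1/2}+h^{-1})=O(N^{-1/8})$. Averaging over $\xi^1$ and $\sigma$, we obtain, uniformly over Borel sets $B$,

$$P(K+hD\in B)=(1+o(1))\,P\big(W^1+\sqrt m\,G+hD\in B\big). \tag{8}$$

**Step 3: removing the added noise.** Let $r=N^{1/16}h$. Since $P(|D|>u)=O(u^{k-2q})$, we have $P(|hD|>r)=O(N^{-A})$. By (5), also $|W_i^1-\sqrt\Lambda|\le r$ for all $i\le k$, except with probability $O(N^{-A})$. Using (8) in the second line,

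$$\begin{aligned}
p_k&\le P(\forall i\le k:\ K_i+hD_i\le r)+O(N^{-A})\\
&\le(1+o(1))\,P\big(\forall i\le k:\ \sqrt\Lambda+\sqrt m\,G_i\le3r\big)+O(N^{-A})\\
&=(1+o(1))\,Q(t-\rho)^k+O(N^{-A}),
\end{aligned}$$

where $\rho=3r/\sqrt m=3N^{-1/16}(1+t)$. Starting instead from the event $\{\forall i\le k:\ K_i+hD_i<-r\}$, the same steps give

$$p_k\ge(1-o(1))\,Q(t+\rho)^k-O(N^{-A}).$$

By (4), $(\ln Q)'(x)=O(1+|x|)$. So $Q(t\pm\rho)=(1+o(1))Q(t)$ when $t\le\ln N$. When $t>\ln N$, both $Q(t)$ and $Q(t\pm\rho)$ are at most $Q(\tfrac12\ln N)=O(N^{-A})$. The lemma follows. ∎

### 3.2. Proof of Theorem 1

(i) The hypothesis gives $t\ge\sqrt L$, and the definition of $L$ says that $\varphi(\sqrt L)=\varepsilon$. By (4), $Q(t)\le\varepsilon/\sqrt L$. Apply Lemma 1 with $A+1$ in place of $A$. Its additive error is $O(\varepsilon/N)=o(\varepsilon/\sqrt L)$, because $L\le2A\ln N$. This proves (i).

(ii) Here $t\le\sqrt2+o(1)$, so Lemma 1 gives $P_{\rm bit}\ge Q(\sqrt2)-o(1)$. Let $Y$ be the number of wrong neurons. By symmetry, $EY=Np_1$ and $EY^2\le Np_1+N^2p_2$. Whenever $Q(t)$ is at least a fixed negative power of $N$, the Cauchy–Schwarz inequality and Lemma 1 give

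$$P_{\rm word}=P(Y>0)\ge\frac{(EY)^2}{EY^2}\ge(1-o(1))\,\frac{NQ(t)}{1+NQ(t)}. \tag{9}$$

In the present case the right side tends to 1, which proves (ii).

Since $L>2$, the bound in (i) is less than $\varepsilon$ for large $N$. Taking $M=\lfloor C_{\rm low}\rfloor+1$ gives the first consequence. The second follows from (ii). The third follows from (ii) and from $P_{\rm word}\le NP_{\rm bit}=O(1/\sqrt{\ln N})$, which holds in (i) when $\varepsilon\le1/N$. ∎

## 4. Evaluation of the bounds

Lemma 1 also determines both capacities to leading order. This shows why the two meanings of $\varepsilon$ must be kept apart.

**Theorem 2.** *Fix $n\ge2$, $0\le\delta<1/2$ and $A\ge1$, and let $N\to\infty$.*

*(i) For constant $0<\varepsilon<1/2$, $C_\delta^{\rm bit}(\varepsilon)\sim\Lambda/z^2$, where $Q(z)=\varepsilon$.*

*(ii) For constant $0<\varepsilon<1$, $C_\delta^{\rm word}(\varepsilon)\sim\Lambda/(2\ln N)$.*

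*(iii) For large $N$ and $N^{-A}\le\varepsilon<\varepsilon_0$, every $M>C_{\rm low}$ has $P_{\rm word}(M)>\varepsilon$.*

Table 1 collects the consequences. Note that $Q(\sqrt2)\approx0.0786$ and $\varepsilon_0\approx0.1468$.

**Table 1.** Validity of the bounds (2) for large $N$.

| Requirement | Lower bound | Upper bound |
|---|---|---|
| $P_{\rm bit}<\varepsilon$ | True for $N^{-A}\le\varepsilon<\varepsilon_0$ | True for constant $\varepsilon<Q(\sqrt2)$; false for constant $Q(\sqrt2)<\varepsilon<1/2$ |
| $P_{\rm word}\to0$ | True for $N^{-A}\le\varepsilon\le1/N$; false for constant $\varepsilon<\varepsilon_0$ | True |
| $P_{\rm word}<\varepsilon$ | False for $N^{-A}\le\varepsilon<\varepsilon_0$ | True for constant $\varepsilon<1$ |

An upper bound that holds for one tolerance also holds for all smaller ones. We do not decide the upper bound for $P_{\rm bit}$ at the boundary value $\varepsilon=Q(\sqrt2)$.

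Some restriction on how fast $\varepsilon$ decreases is necessary. Let $M\ge3$. With probability at least $2^{-3N}$, the probe equals $\xi^1$, and both $\xi^2$ and $\xi^3$ equal $\xi^1$ with its first component flipped. Then $W_1^1+W_1^2+W_1^3<0$, and the remaining crosstalk is symmetric. Hence $P_{\rm bit}(M)\ge2^{-3N-1}$. For $\varepsilon=2^{-3N-1}$ the capacity is thus at most 2, although $C_{\rm low}\to\infty$ when $n\ge3$.

## 5. Related works

### 5.1. Capacities of Hopfield and DAM networks

For $n=2$, McEliece et al. [7] established the capacity $(1-2\delta)^2N/(2\ln N)$, and Bovier [8] proved a sharp upper bound for the stability of stored messages. Venkatesh and Baldi [9] obtained capacities of order $N^{n-1}/\ln N$ for higher-order outer-product networks.

For the rule (3), Krotov and Hopfield [2] split the local field into signal and crosstalk, computed the variance with its factor $(2n-3)!!$, and applied a Gaussian approximation. Bao et al. [3] extended that calculation to $\delta>0$. The decomposition in our Step 1 and the constants in (2) come from these two papers. Bhattacharjee and Martin [10] study noisy synapses, again assuming a Gaussian field.

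The closest rigorous results that we know concern $\delta=0$. Demircigil et al. [11] proved stability for $M=N^{n-1}/(c\ln N)$ with $c>2(2n-3)!!$. They use a modified update rule, truncate the overlaps and expand a moment generating function. Gayrard [12] gave sufficient conditions for the stability of messages and their mixtures under the rule (3) itself. These results are lower bounds on the capacity. An exponential bound $e^{-t^2/2}$ would not suffice for (2), since it equals $\sqrt{2\pi}\,\varepsilon$ at $t^2=L$. Gaikwad [13] analyzes asynchronous retrieval under separation assumptions on the messages.

We know of no earlier complete proof of (2). Compared with [3], the proof above avoids the parity-dependent binomial expansions, the variance computation for the full field and the graphical solution of a transcendental inequality. The single expansion (7) takes the place of the Gaussian assumption in [2,3] and of the truncation and exponential moments in [11].

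### 5.2. Other related works

Gaussian tail estimates with small relative error go back to Cramér [14], and under moment assumptions to Rubin and Sethuraman [15]. Lemma 1 is an estimate of this classical kind, although its proof uses neither result. Replacing summands one at a time is Lindeberg's idea [4], and Eichelsbacher and Löwe [16] adapted it to moderate deviation principles. Heavy-tailed noise, chosen because a shift changes its density only by a bounded factor, is used in differential privacy by Nissim, Raskhodnikova and Smith [17]. Step 2 combines that device with Lindeberg's replacement. Inequality (9) is the standard second moment method.

## 6. Conclusion

For fixed $n$ and $\delta$, one Taylor expansion shows that a neuron errs with probability $(1+o(1))\,Q(\sqrt{\Lambda/(M-1)})+O(N^{-A})$, and that two neurons err independently to the same accuracy. This gives the lower bound of Bao, Zhang and Mao for the one-neuron error with $N^{-A}\le\varepsilon<\varepsilon_0$, and their upper bound for the whole-message error. With $\varepsilon=1/N$, it gives both bounds under their definition of capacity. The results are asymptotic in $N$ and concern one update only.

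## Appendix A. Proof of Theorem 2

Fix $0<\eta<1$ for the first two parts.

(i) If $M\le(1-\eta)\Lambda/z^2$, then $t\ge z/\sqrt{1-\eta}$, and Lemma 1 gives $P_{\rm bit}<\varepsilon$ for large $N$. If $M\ge(1+\eta)\Lambda/z^2$, then $t\le z/\sqrt{1+\eta}+o(1)$, and it gives $P_{\rm bit}>\varepsilon$ for large $N$.

(ii) If $M\le(1-\eta)\Lambda/(2\ln N)$, then $Q(t)\le N^{-1/(1-\eta)}$ by (4). Lemma 1 with $A=2$ gives $P_{\rm word}\le Np_1\to0$. If $M\ge(1+\eta)\Lambda/(2\ln N)$, then $Q(t)\ge N^{-1/(1+\eta)-o(1)}$ by (4). Hence $NQ(t)\to\infty$, and (9) gives $P_{\rm word}\to1$.

(iii) If $M>C_{\rm low}$, then $t^2<L/(1-L/\Lambda)\le L+1$ for large $N$, because $L^2=o(\Lambda)$. By (4),

$$Q(t)\ge\frac{\varphi(\sqrt{L+1})}{2\sqrt{L+1}}\ge\frac{\varepsilon}{4\sqrt{L+1}} .$$

Thus $Q(t)\ge N^{-A-1}$ and $NQ(t)/\varepsilon\to\infty$. By (9), $P_{\rm word}\ge(\tfrac12-o(1))\min\{1,NQ(t)\}$. This exceeds $\varepsilon$ for large $N$, since $\varepsilon<\varepsilon_0<1/2$. ∎
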